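\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Sf}{\mathbb{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\parity}{\operatorname{par}}

\title{Quasi-Polynomial Near-Optimal Control of Constrained Linear Stochastic
Systems from a First Step Constraint and a Small Tightening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem of approaching the least average quadratic cost that any causal
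controller can achieve on a constrained linear system is considered.
Disturbances are additive, bounded, zero mean and i.i.d. The constraint set is
compact and convex, and may include one-step conditional chance constraints.
We assume that a first step constraint with invariance margin $r>0$ is given.
For any $\gamma,\delta\in(0,1]$ we construct a randomized controller that is
recursively feasible for all disturbances and has average cost at most
$(1+\gamma)^2J+\delta$. Here $J$ is the optimum over all causal policies when
the first step constraint is shrunk by the factor $1+\gamma$. For normalized
data, the controller needs $\exp(O(\gamma^{-1}\ln^2\frac{2}{r\delta}))$
projections onto the first step constraint per sampling instant. This number
does not otherwise depend on the dimension, the system matrices or the
disturbance law. The reason is that the tightening pays for a smoothing of the
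optimal policy, after which only logarithmically many disturbances need to
interact. An example shows that such a low order is possible only because the
planned policy is not required to be feasible for every disturbance.
\end{abstract}

\section{Introduction}
Stochastic Model Predictive Control (SMPC) is meant to provide four things at
once: low average cost, a large feasible region, recursive feasibility and
affordable computation. Lorenzen, Allg\"ower, Dabbene and Tempo
\cite{LADT,LDTA} proposed to divide the work. Feasibility is entrusted to a
constraint on the first step, as in \cite{Korda}. In contrast to
\cite{Kouvaritakis}, the planned policy then has to stay feasible only with
high probability. Their stated objective is to minimize the average cost
approximately. What they prove, however, is a comparison with one linear
feedback, plus a term that accounts for the failures of the plan. How close
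one can come to the true optimum, and at what computational price, is left
open.

Later tractable schemes, such as \cite{Hewing,Bartos}, are also built on linear
or affine feedback. Optimal average performance is shown in \cite{Schiessl} for
the linear-quadratic Gaussian case in which the unconstrained regulator
satisfies the constraints in steady state. Affine disturbance feedback
\cite{Goulart} can be optimized efficiently, but under hard constraints affine
policies may lose a factor that grows polynomially with the dimension
\cite{BertsimasGoyal}. Polynomial and other nonlinear parametrizations have
been proposed in \cite{BIP,SkafBoyd}. We know of no general bound showing that
a small parametrization of this kind suffices in high dimension.

General methods that do approach the optimum have exponential complexity
bounds. Scenario trees grow exponentially with the horizon
\cite{ShapiroNemirovski}. Short horizons are justified in \cite{Shin}, but for
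problems without inequality constraints. The bounds for cutting plane methods
are exponential in the state dimension \cite{Lan}. On-the-fly gradient methods
\cite{ZhangJaillet} avoid both effects, but their cost is exponential in a
power of the inverse accuracy.

This paper shows that all three exponential dependences can be avoided at once
if the benchmark is subject to a fixed, arbitrarily small constraint
tightening. Given a first step constraint with a positive margin,
Theorem~\ref{thm:main} provides a recursively feasible controller that competes
with all causal policies of the tightened problem. Its effort is
quasi-polynomial in the inverse accuracy and the inverse margin. No terminal
set, admissible linear feedback or disturbance density is needed. For
stabilizable systems with the origin inside the constraints,
Corollary~\ref{cor:max} obtains such a bound on nearly the largest possible
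region. It also compares with the untightened optimum, when the latter is not
too sensitive to tightening. For the same systems, Corollary~\ref{cor:noset}
dispenses with invariant sets, at the price of a small asymptotic violation
probability. These are complexity results, and their constants are far too
large for direct implementation.

The key observation is that a tightening pays for randomly resampling a small
fraction of the past disturbances, without any loss of causality or
feasibility. The other tools are borrowed. That resampling suppresses
interactions of high order is a basic fact of Fourier analysis on product
spaces \cite{ODonnell}. It is used in learning theory \cite{BOW}, where
perturbed benchmarks have also been used to avoid hardness \cite{CKKMS}. The
treatment of samples follows the replace-one stability argument of
\cite{Bousquet}. Feasibility is restored by the interpolating control of
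\cite{Nguyen}, applied here around a moving center.

Section~\ref{sec:setup} states the problem. Section~\ref{sec:main} treats in
turn the tightening, the computation of a plan, recursive feasibility and the
complete algorithm. Section~\ref{sec:ex} gives two examples with lower bounds,
and Section~\ref{sec:concl} concludes.

\paragraph*{Notation}
$|\cdot|$ is the Euclidean norm and $\Ball$ its closed unit ball. For matrices,
$\|\cdot\|$ is the spectral norm. We write $[N]=\{1,\dots,N\}$,
$\omega_{i:j}=(\omega_i,\dots,\omega_j)$ and $\omega_I=(\omega_i)_{i\in I}$.
The constants in $O(\cdot)$ are absolute. Effort is counted in real arithmetic
operations, uniform random draws and exact projections.

\section{Problem Setup}\label{sec:setup}
The system has state $x_k\in\R^n$ and input $u_k\in\R^m$, and is written as
\begin{equation}
  z_k=Ax_k+Bu_k,\qquad x_{k+1}=z_k+w_k. \label{eq:sys}
\end{equation}
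The state is measured, so $w_{k-1}$ is known at time $k$. We collect the
variables in the triple $s_k=(x_k,u_k,z_k)$ and denote the first and last block
of a vector $s\in\R^{2n+m}$ by $x(s)$ and $z(s)$. A triple is \emph{consistent}
if $z=Ax+Bu$. The constraint is $s_k\in\Z$, and the stage cost is
$\ell(s)=x^\top Qx+u^\top Ru$ with $Q,R\succeq0$.

\begin{ass}\label{ass:data}
The $w_k$ are i.i.d.\ with zero mean and bounded support, whose convex hull is
denoted by $\W$. The set $\Z$ is a compact convex set of consistent triples.
The data are normalized so that $\Z\subseteq\Ball$, $\W\subseteq\Ball$ and
$\|Q\|,\|R\|\le1$.
\end{ass}

The normalization only fixes the units of length and cost. It gives
$0\le\ell\le1$ on $\Z$. The disturbance may have atoms and dependent
components, and it may be confined to a subspace.

The constraints enforced in \cite{LADT,LDTA} are of this form. Hard input
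constraints read $Gu_k\le g$. The chance constraints
\[
 \PP\{[H]_jx_{k+1}\le[h]_j\mid\text{history up to time }k\}\ge1-[\varepsilon]_j
\]
are equivalent to $Hz_k\le\eta$, where $[\eta]_j$ is $[h]_j$ minus the
$(1-[\varepsilon]_j)$-quantile of $[H]_jw_k$. Policies that satisfy only
unconditional chance constraints are not part of the benchmark below.

\subsection*{Benchmark and First Step Constraint}
For a set $\T$ of consistent triples, let $J^*(\T)$ be the infimum of
\[
  J_\infty=\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\PE\,\ell(s_k)
\]
over all initial states and all causal, possibly randomized, policies with
$s_k\in\T$ almost surely for every $k$. It is $+\infty$ if there is no such
policy. Fix $\gamma\in(0,1]$ and put
\begin{equation}
  \sigma=1+\gamma,\qquad J_\gamma(\T)=\sigma^2J^*(\T/\sigma). \label{eq:bench}
\end{equation}
Multiplying trajectories by $\sigma$ shows that $J_\gamma(\T)$ is also the
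optimal cost under the untightened constraint $\T$ for the system
\begin{equation}
  x_{k+1}=z_k+\sigma w_k. \label{eq:inflated}
\end{equation}

\begin{defn}[First Step Constraint]
A nonempty compact convex set $\Sf\subseteq\Z$ is a first step constraint with
margin $r\ge0$ if
\begin{equation}
  z(s)+\W+r\Ball\subseteq x(\Sf)\qquad\text{for all }s\in\Sf. \label{eq:inv}
\end{equation}
Its feasible region is $C=x(\Sf)$.
\end{defn}

For $r=0$ this is the robust control invariance used in \cite{LADT,Korda}. See
\cite{Rungger} for the computation of such sets. That computation can be
expensive, and it is not included in the effort stated in
Theorem~\ref{thm:main}.

\section{Main Results}\label{sec:main}
A \emph{plan} is a causal sequence of triples $\bar s_k\in\Sf$. It need not
follow the dynamics, and its \emph{residual} is
\begin{equation}
  \xi_k=z(\bar s_k)+w_k-x(\bar s_{k+1}). \label{eq:res}
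\end{equation}
We first show that a cheap plan with small residual has a short approximate
description, and then how to find one. In these two steps $\Sf$ is any compact
convex subset of $\Z$ with $J_\gamma(\Sf)<\infty$. Invariance is used only
afterwards, to turn the plan into a feasible closed loop.

\subsection{Constraint Tightening and Policies of Low Order}
A function of several disturbances has \emph{order} $d$ if it is a finite sum
of functions that each depend on at most $d$ of them. Affine disturbance
feedback has order one. A general policy on a scenario tree of depth $L$ has
order $L$. Below, $\omega_0,\dots,\omega_L$ are independent copies of the
disturbance, listed with the most recent one first.

\begin{prop}\label{prop:order}
Let $L,d\ge1$ be integers and $\alpha>0$. There are Borel maps
$\bar\phi:\W^L\to\Sf$ and
\[
  \phi^\circ(\omega_{1:L})=\sum_{I\subseteq[L],\,|I|\le d}\phi_I^\circ(\omega_I),
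  \qquad |\phi^\circ_I|\le2^d,
\]
such that
\begin{subequations}\label{eq:order}
\begin{align}
 &\PE\,\ell(\bar\phi)\le J_\gamma(\Sf)+\alpha, \label{eq:ordera}\\
 &\big|z(\bar\phi(\omega_{1:L}))+\omega_0-x(\bar\phi(\omega_{0:L-1}))\big|
     \le 2/L\quad\text{almost surely}, \label{eq:orderb}\\
 &\PE|\bar\phi-\phi^\circ|^2\le\sigma^{-2d},\qquad \PE|\phi^\circ|^2\le1.
     \label{eq:orderc}
\end{align}
\end{subequations}
\end{prop}

\begin{proof}
\emph{Finite memory.} Take a policy for \eqref{eq:inflated} that stays in $\Sf$
and has average cost below $J_\gamma(\Sf)+\alpha$. Its expected average cost
over some window of $L$ consecutive steps is below the same bound. By Fubini's
theorem, we can fix the disturbances before that window and the randomization
of the policy so that the bound and almost sure feasibility are retained. This
gives Borel maps $p_j:\W^j\to\Sf$, $j=0,\dots,L$, with $p_0$ constant, such that
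\[
 \frac1L\sum_{j=0}^{L-1}\PE\,\ell(p_j)\le J_\gamma(\Sf)+\alpha,\qquad
 x(p_{j+1}(\omega_{0:j}))=z(p_j(\omega_{1:j}))+\sigma\omega_0\quad\text{a.s.}
\]
The maps are redefined on null sets so that all their values lie in $\Sf$. Let
$\tilde\phi(\omega_{1:L})=\frac1L\sum_{j=0}^{L-1}p_j(\omega_{1:j})$. By
convexity, $\tilde\phi$ has values in $\Sf$ and satisfies \eqref{eq:ordera}.
Telescoping gives, almost surely,
\begin{equation}
 z(\tilde\phi(\omega_{1:L}))+\sigma\omega_0-x(\tilde\phi(\omega_{0:L-1}))
 =\frac{x(p_L(\omega_{0:L-1}))-x(p_0)}{L}\in\frac2L\Ball. \label{eq:tele}
\end{equation}

\emph{Resampling.} Independently for each $i$, let $\tilde\omega_i=\omega_i$
with probability $1/\sigma$, and otherwise let $\tilde\omega_i$ be a fresh copy
of the disturbance. Then $\tilde\omega_{0:L}$ has the same law as
$\omega_{0:L}$. Since the mean is zero,
\begin{equation}
  \PE\{\sigma\tilde\omega_0\mid\omega_{0:L}\}=\omega_0. \label{eq:mart}
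\end{equation}
Define
$\bar\phi(\omega_{1:L})=\PE\{\tilde\phi(\tilde\omega_{1:L})\mid\omega_{1:L}\}$,
pointwise, by integrating over the resampling. Its values lie in $\Sf$, and
Jensen's inequality gives \eqref{eq:ordera}. Now write \eqref{eq:tele} for
$\tilde\omega$ and take the conditional expectation given $\omega_{0:L}$. By
\eqref{eq:mart}, the result is \eqref{eq:orderb}.

\emph{Truncation.} We use the Hoeffding decomposition \cite[Ch.~8]{ODonnell}
\[
 \tilde\phi=\sum_{I\subseteq[L]}\tilde\phi_I,\qquad
 \tilde\phi_I(\omega_I)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,
   \PE\{\tilde\phi\mid\omega_{I'}\}.
\]
We have $|\tilde\phi_I|\le2^{|I|}$, and $\tilde\phi_I$ integrates to zero in
each of its arguments. Hence the terms are orthogonal and
$\sum_I\PE|\tilde\phi_I|^2=\PE|\tilde\phi|^2\le1$. For the same reason,
$\tilde\phi_I(\tilde\omega_I)$ averages to zero unless all arguments in $I$
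are kept. Therefore $\bar\phi=\sum_I\sigma^{-|I|}\tilde\phi_I$. The choice
$\phi_I^\circ=\sigma^{-|I|}\tilde\phi_I$ and orthogonality give
\eqref{eq:orderc}.
\end{proof}

The error in \eqref{eq:orderc} depends neither on the memory $L$ nor on the
dimension. Each $\phi^\circ_I$ is, however, still a function of up to $dn$ real
variables, so it cannot be stored on a grid of moderate size.

\subsection{Computing a Plan by Sampling}
Instead of a grid, we use the last $N$ observed disturbances. Given a weight
$\kappa\ge1$ and an accuracy $\delta\in(0,1]$, set
\begin{equation}\label{eq:par}
\begin{gathered}
 \mu=\delta/5,\qquad \nu=\kappa/\mu,\qquad L=\lceil2\nu\rceil,\qquad
 N=\lceil36\nu^3\rceil,\\
 d=\lceil\ln(8\nu)/\ln\sigma\rceil,\qquad M=(1+LN)^d.
\end{gathered}
\end{equation}
Then $N\ge2L$ and $\ln M=O(\gamma^{-1}\ln^2\nu)$.

\subsubsection*{Sampled Problem}
The decision variable $\theta$ has one entry $\theta_{I,a}\in\R^{2n+m}$ for
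each $I\subseteq[L]$ with $|I|\le d$ and each $a\in[N]^I$. There are at most
$M$ entries. Let $\Theta$ be the set of all $\theta$ whose entries satisfy
$|\theta_{I,a}|\le2^d$. For a tuple $i=(i_1,\dots,i_L)$ of \emph{distinct}
indices in $[N]$, put
\[
  \phi_\theta(i)=\sum_{|I|\le d}\theta_{I,i_I}.
\]
We write $\|\phi\|_2^2$ for the average of $|\phi(i)|^2$ over these tuples.

Let $\tilde\ell=\ell$ where $\ell\le1$ and $\tilde\ell=2\sqrt\ell-1$ elsewhere.
This function is convex and $2$-Lipschitz on $\R^{2n+m}$. Define the loss
\[
 f(s,s',w)=\tilde\ell(s)+\kappa|z(s)+w-x(s')|+4\kappa\dist(s,\Sf)+\mu|s|^2.
\]
For a buffer $b\in\W^N$, the sampled problem is to minimize
\begin{equation}
 F_b(\phi)=\operatorname*{avg}_{i_0,\dots,i_L\ \mathrm{distinct}}
   f\big(\phi(i_{1:L}),\phi(i_{0:L-1}),b_{i_0}\big) \label{eq:sampled}
\end{equation}
over the set $\Phi=\{\phi_\theta:\theta\in\Theta\}$. This set is compact and
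convex, and it does not depend on $b$. Since $F_b-\mu\|\cdot\|_2^2$ is convex,
the minimizer $\phi_b\in\Phi$ is unique and
\begin{equation}
 F_b(\phi)\ge F_b(\phi_b)+\mu\|\phi-\phi_b\|_2^2
 \qquad\text{for all }\phi\in\Phi. \label{eq:growth}
\end{equation}

\subsubsection*{Approximate Solution}
The average in \eqref{eq:sampled} has exponentially many terms, but it can be
sampled. We use the following standard result \cite{NJLS}. Suppose that a
convex function is minimized over a compact convex set that contains $0$ and
lies in $\varrho\Ball$, using unbiased stochastic subgradients of norm at most
$\beta$. Then $T$ projected subgradient steps of size $\varrho/(\beta\sqrt T)$,
started at $0$, produce an averaged iterate whose expected suboptimality is at
most $\varrho\beta/\sqrt T$.

Each step draws a tuple $i_{0:L}$ uniformly. It then evaluates a subgradient of
$f$, selected by a fixed Borel rule that depends only on $(s,s',w)$. This
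requires one projection $\Pi$ onto $\Sf$.

Since $2^d\le M$, we may take $\varrho=M^{3/2}$, and $|\phi_\theta(i)|\le M^2$
on $\Theta$. The norms of the subgradients of $f$ in $s$ and in $s'$ thus sum
to at most $2+6\kappa+2\mu M^2\le9\kappa M^2$. The linear map
$\theta\mapsto\phi_\theta(i)$ has norm at most $\sqrt M$, so we may take
$\beta=9\kappa M^{5/2}$.

Let $\hat\phi_b$ be the output of $T=16M^{10}$ steps. As $M\ge36\nu^3$, its
expected suboptimality is at most $9\kappa/(4M)\le\mu/(16\nu^2)$. By
\eqref{eq:growth}, for every $b$,
\begin{equation}
  \PE\|\hat\phi_b-\phi_b\|_2^2\le\frac1{16\nu^2}. \label{eq:sgd}
\end{equation}
For $k\ge N$, and with fresh randomization at each $k$, the plan is
\begin{equation}
  b^k=(w_{k-1},\dots,w_{k-N}),\qquad
  \hat s_k=\hat\phi_{b^k}(1,\dots,L),\qquad \bar s_k=\Pi\hat s_k.
  \label{eq:plan}
\end{equation}

\begin{prop}\label{prop:plan}
For every $k\ge N$ the plan \eqref{eq:plan} satisfies
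\[
  \PE\,\ell(\bar s_k)+\kappa\,\PE|\xi_k|\le J_\gamma(\Sf)+\delta.
\]
\end{prop}

\begin{proof}
Let $b=b^{k+1}=(w_k,\dots,w_{k-N+1})$. Let $b'$ be obtained from $b$ by
replacing its first entry $w_k$ with $w_{k-N}$.

\emph{Optimal value.} With the maps of Proposition~\ref{prop:order}, choose
$\theta_{I,a}=\phi_I^\circ((b_{a_j})_{j\in I})$. Then $\theta\in\Theta$ and
$\phi_\theta(i)=\phi^\circ(b_{i_1},\dots,b_{i_L})$. Distinct entries of $b$ are
independent, so
\[
 \PE F_b(\phi_b)\le
 \PE f\big(\phi^\circ(\omega_{1:L}),\phi^\circ(\omega_{0:L-1}),\omega_0\big).
\]
Without its last term, $f$ has Lipschitz constants $2+5\kappa$ in $s$ and
$\kappa$ in $s'$, which sum to at most $8\kappa$. Comparing $\phi^\circ$ with
$\bar\phi$ by \eqref{eq:order} and letting $\alpha\to0$, we obtain
\begin{equation}
 \PE F_b(\phi_b)\le J_\gamma(\Sf)+\frac{2\kappa}L+8\kappa\sigma^{-d}+\mu
 \le J_\gamma(\Sf)+3\mu. \label{eq:value}
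\end{equation}

\emph{Symmetry.} The set $\Phi$ is invariant under relabeling of the indices.
By uniqueness, every permutation $\pi$ of $[N]$ satisfies
\begin{equation}
 \phi_{(b_{\pi(1)},\dots,b_{\pi(N)})}(i_1,\dots,i_L)
   =\phi_b(\pi(i_1),\dots,\pi(i_L)). \label{eq:equiv}
\end{equation}
The same identity holds for $\hat\phi$ when the drawn tuples are relabeled by
$\pi$, which does not change their law. The entries of $b$ are exchangeable, so
all terms in \eqref{eq:sampled}, evaluated at $\phi_b$, have the same
expectation. With $s=\phi_b(2,\dots,L+1)$ and $s'=\phi_b(1,\dots,L)$, we get
\[
 \PE f(s,s',w_k)=\PE F_b(\phi_b),\qquad \PE\dist(s,\Sf)=\PE\dist(s',\Sf).
\]
Define $\psi(s,s',w)=\ell(\Pi s)+\kappa|z(\Pi s)+w-x(\Pi s')|$. Then
\[
 \psi(s,s',w)\le\tilde\ell(s)+\kappa|z(s)+w-x(s')|
      +(2+\kappa)\dist(s,\Sf)+\kappa\dist(s',\Sf).
\]
Since $2+2\kappa\le4\kappa$, it follows from \eqref{eq:value} that
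\begin{equation}
  \PE\,\psi(s,s',w_k)\le J_\gamma(\Sf)+3\mu. \label{eq:ideal}
\end{equation}

\emph{Causality.} The vector $s$ is not available at time $k$, because $b$
contains $w_k$. We show that this dependence is weak. The first buffer entry
occurs in \eqref{eq:sampled} only when $i_0=1$. Hence
$|F_b-F_{b'}|\le2\kappa/N$ on $\Phi$. Adding \eqref{eq:growth} for $b$ at
$\phi_{b'}$ and for $b'$ at $\phi_b$ gives
\[
  \|\phi_b-\phi_{b'}\|_2^2\le\frac{2\kappa}{\mu N}\le\frac1{18\nu^2}.
\]
The law of $(b,b')$ is invariant under permutations that fix the index $1$.
The tuples that avoid this index form a fraction $1-L/N\ge1/2$ of all tuples.
Therefore
\[
  \PE|s-\phi_{b'}(2,\dots,L+1)|^2\le\frac1{9\nu^2}.
\]
Finally, $b^k$ is a cyclic shift of $b'$, so \eqref{eq:equiv} gives
$\phi_{b'}(2,\dots,L+1)=\phi_{b^k}(1,\dots,L)$.

\emph{Conclusion.} By symmetry, the mean square error of $\hat\phi$ for an
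i.i.d.\ buffer is the same at every tuple. It is thus bounded by
\eqref{eq:sgd}, and
\[
 \PE|\hat s_k-s|\le\frac1{4\nu}+\frac1{3\nu},\qquad
 \PE|\hat s_{k+1}-s'|\le\frac1{4\nu}.
\]
As $\Pi$ is nonexpansive, $\psi$ is $3\kappa$-Lipschitz in its first argument
and $\kappa$-Lipschitz in its second. Replacing $(s,s')$ by
$(\hat s_k,\hat s_{k+1})$ in \eqref{eq:ideal} therefore adds at most
$2\kappa/\nu=2\mu$. Since
$\psi(\hat s_k,\hat s_{k+1},w_k)=\ell(\bar s_k)+\kappa|\xi_k|$ and
$5\mu=\delta$, the claim follows.
\end{proof}

\subsection{Recursive Feasibility}
The residual is small only on average, so the planned input cannot be applied
directly. From now on $\Sf$ is a first step constraint with margin
$r\in(0,1]$. We choose $(\lambda_k,u_k)$ as a minimizer of
\begin{equation}\label{eq:lp}
  \min_{\lambda\in[0,1],\,u}\ \lambda\qquad\text{s.t.}\quad
  (x_k,u,Ax_k+Bu)\in(1-\lambda)\bar s_k+\lambda\Sf,
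\end{equation}
selected by any Borel rule. If $\Sf$ is a polytope, this is a linear program
with $m+1$ variables.

\begin{prop}\label{prop:feas}
Let $x_0\in C$. For any sequences $\bar s_k\in\Sf$ and $w_k\in\W$, problem
\eqref{eq:lp} is feasible at all times, $s_k\in\Sf$, and
\begin{equation}
  \ell(s_k)\le\ell(\bar s_k)+\lambda_k,\qquad
  \lambda_{k+1}\le\Big(1-\frac r2\Big)\lambda_k+\frac{|\xi_k|}{r}.
  \label{eq:lam}
\end{equation}
\end{prop}

\begin{proof}
If $x_k\in C$, then $\lambda=1$ is feasible, and a minimizer exists by
compactness. It gives $s_k=(1-\lambda_k)\bar s_k+\lambda_kc$ for some
$c\in\Sf$. Thus $s_k\in\Sf$, and $x_{k+1}\in C$ by \eqref{eq:inv}. The first
inequality in \eqref{eq:lam} follows from convexity and $0\le\ell\le1$.

Write $\bar x=x(\bar s_{k+1})$ and let
$\Lambda(v)=\inf\{\lambda\ge0:v\in\lambda(C-\bar x)\}$. This gauge is convex,
and $\lambda_{k+1}=\Lambda(x_{k+1}-\bar x)$. Suppose that $y+r\Ball\subseteq C$
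and $a=|y-\bar x|>0$. Then $\bar x+(1+r/a)(y-\bar x)\in C$. Since $C$ has
diameter at most $2$, we have $a+r\le2$, and
\[
  \Lambda(y-\bar x)\le\frac a{a+r}\le\min\Big\{\frac ar,\,1-\frac r2\Big\}.
\]
The same bound is trivial for $a=0$. By \eqref{eq:inv}, it applies to
$y_1=z(\bar s_k)+w_k$, for which $a=|\xi_k|$, and to $y_2=z(c)+w_k$. The second
inequality now follows from $x_{k+1}=(1-\lambda_k)y_1+\lambda_ky_2$.
\end{proof}

\subsection{Resulting Algorithm}
\emph{Offline:} Given $\Sf$, $r$, $\gamma$ and $\delta$, set $\kappa=2/r^2$ and
determine the parameters \eqref{eq:par}.

\noindent\emph{Online:} At each time $k=0,1,2,\dots$
\begin{enumerate}
 \item Measure $x_k$ and, if $k\ge1$, store $w_{k-1}=x_k-z_{k-1}$.
 \item If $k<N$, take $\bar s_k=\Pi0$. Otherwise compute $\bar s_k$ from
       \eqref{eq:plan}.
 \item Solve \eqref{eq:lp} and apply $u_k$.
\end{enumerate}
Beyond what is encoded in $\Sf$, the algorithm uses no knowledge of the
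disturbance law.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:data} hold, let $\Sf$ be a first step constraint with
margin $r\in(0,1]$, and let $\gamma,\delta\in(0,1]$. For every $x_0\in C$ the
algorithm has the following properties.
\begin{enumerate}
\item[(i)] It is recursively feasible and $s_k\in\Z$ for all $k$, for every
  disturbance sequence in $\W$ and every outcome of its randomization.
\item[(ii)] For every $t\ge1$, with $N=O(r^{-6}\delta^{-3})$,
  \[
   \frac1t\sum_{k=0}^{t-1}\PE\,\ell(s_k)\le
   (1+\gamma)^2J^*\Big(\frac{\Sf}{1+\gamma}\Big)+\delta+\frac{N+2/r}{t}.
  \]
\item[(iii)] Each sampling instant requires one problem \eqref{eq:lp}, at most
  $\mathcal N$ projections onto $\Sf$, and at most $\mathcal N(n+m)^2$ further
  operations, where
  \[
    \mathcal N=\exp\Big(O\Big(\frac1\gamma\ln^2\frac2{r\delta}\Big)\Big).
  \]
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) is Proposition~\ref{prop:feas}. Part (ii) is trivial if $t\le N$ or
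$J_\gamma(\Sf)=\infty$. Otherwise, summing the recursion in \eqref{eq:lam} and
using $\lambda_N\le1$ gives
\[
  \sum_{k=N}^{t-1}\lambda_k\le\frac2r+\kappa\sum_{k=N}^{t-1}|\xi_k|.
\]
The first $N$ stages cost at most $N$, so
\[
 \sum_{k=0}^{t-1}\ell(s_k)\le N+\frac2r
   +\sum_{k=N}^{t-1}\big(\ell(\bar s_k)+\kappa|\xi_k|\big).
\]
Taking expectations and applying Proposition~\ref{prop:plan} and
\eqref{eq:bench} proves (ii). Each of the $16M^{10}$ subgradient steps needs
one projection onto $\Sf$ and $M^{O(1)}(n+m)^2$ operations. Since
$\nu=10/(r^2\delta)$, part (iii) follows from \eqref{eq:par}.
\end{proof}

\begin{rem}
Margin and accuracy are measured in the units of Assumption~\ref{ass:data}, so
in a family of systems they may shrink as the dimension grows. If $\gamma$ is
fixed and $1/r$, $1/\delta$ are polynomial in $n$, then
$\mathcal N=n^{O(\ln n)}$. For polytopic $\Sf$, each projection is a convex
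quadratic program. A full scenario tree built on the same samples would have
about $N^L$ leaves, and $L$ is polynomial in $1/r$ and $1/\delta$, whereas $d$
is logarithmic.
\end{rem}

\subsection{Comparison under the Original Constraints}
The benchmark in Theorem~\ref{thm:main} refers to $\Sf$. Under a standard
assumption it can be expressed through $\Z$ alone.

\begin{ass}\label{ass:int}
There is a $K$ such that $A_{cl}=A+BK$ is Schur, and $\Z$ contains all
consistent triples of norm at most $r_0\in(0,1]$.
\end{ass}

The feedback $K$ need not satisfy the constraints under the disturbance. Let
$D_je=(A_{cl}^je,\,KA_{cl}^je,\,A_{cl}^{j+1}e)$, and put
\[
  \Gamma=\sum_{j\ge0}\|D_j\|\ge1,\qquad
  \bar r=\Big(1-\frac1\sigma\Big)\frac{r_0}{\Gamma}.
\]
For subsets of $\Z$, property \eqref{eq:inv} is preserved by unions, convex
hulls and closures. So there is a largest subset $\Sf_r$ with this property,
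and it is compact and convex. Let $C_r=x(\Sf_r)$.

\begin{cor}\label{cor:max}
Let Assumptions~\ref{ass:data} and~\ref{ass:int} hold, with
$J^*(\Z/\sigma^2)<\infty$. Run the algorithm with $\Sf=\Sf_r$, where
$r=\zeta\bar r$ and $\zeta\in(0,1]$.
\begin{enumerate}
\item[(i)] No causal policy keeps $s_k\in\Z$ almost surely for all $k$ from a
  state outside $C_0$. The region $C_r$ of the algorithm contains a translate
  of $(1-\zeta)C_0$.
\item[(ii)] From every $x_0\in C_r$,
  \[
    J_\infty\le(1+\gamma)^2J^*\big(\Z/(1+\gamma)^2\big)+\delta.
  \]
\item[(iii)] Suppose that $J^*((1-\tau)\Z)\le\chi J^*(\Z)$ for some
  $\tau\in(0,1)$ and $\chi\ge1$. If $\gamma=\epsilon\tau/(12\chi)$ with
  $\epsilon\in(0,1]$, then $J_\infty\le(1+\epsilon)J^*(\Z)+\delta$.
\end{enumerate}
\end{cor}

\begin{proof}
Consider a policy that stays in $\Z$ under the disturbance $aw_k$, where
$a\in\{1,\sigma\}$. Let $\T$ be the closed convex hull of the supports of all
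its triples $s_k$. Since $w_k$ is independent of $s_k$, we have
$z(s)+a\W\subseteq x(\T)$ for all $s\in\T$. As $0\in\W\subseteq a\W$, the set
$\T$ satisfies \eqref{eq:inv} with margin $0$. For $a=1$ this proves the first
claim in (i).

Now take $a=\sigma$ and any policy that stays in $\Z/\sigma$. One exists
because $J_\gamma(\Z/\sigma)=\sigma^2J^*(\Z/\sigma^2)$ is finite. The set
$\mathcal E=\{\sum_jD_je_j:|e_j|\le1\}$ consists of consistent triples of norm
at most $\Gamma$, and it contains $0$. Shifting the sequence $(e_j)$ shows that
$z(s)+\Ball\subseteq x(\mathcal E)$ for all $s\in\mathcal E$. Hence
$\T+\bar r\mathcal E$ satisfies \eqref{eq:inv} with margin $\bar r$, and
\[
  \T+\bar r\mathcal E\subseteq\Z/\sigma+(1-1/\sigma)\Z=\Z.
\]
It follows that $\T\subseteq\Sf_{\bar r}\subseteq\Sf_r$. Thus these sets are
nonempty and $J_\gamma(\Sf_r)\le J_\gamma(\Z/\sigma)$, so (ii) follows from
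Theorem~\ref{thm:main}. The set $(1-\zeta)\Sf_0+\zeta\Sf_{\bar r}$ has margin
$r$ and is therefore contained in $\Sf_r$. This completes (i).

For (iii), run a policy for $\Z$ and a policy for $(1-\tau)\Z$ on the same
disturbances. Combine their trajectories with weights $1-2\gamma/\tau$ and
$2\gamma/\tau$. The result stays in $(1-2\gamma)\Z\subseteq\Z/\sigma^2$. By
convexity of $\ell$, we get $J^*(\Z/\sigma^2)\le(1+\epsilon/6)J^*(\Z)$. Finally,
$(1+\epsilon/12)^2(1+\epsilon/6)\le e^{\epsilon/3}\le1+\epsilon$.
\end{proof}

If rare violations are acceptable, no invariant set has to be computed.

\begin{cor}\label{cor:noset}
Let Assumptions~\ref{ass:data} and~\ref{ass:int} hold, with
$J^*(\Z/\sigma^2)<\infty$, and let $\epsilon\in(0,1]$. Compute the plan with
$\Sf=\Z/\sigma$ and $\kappa=5/(\epsilon\bar r^2)$. Instead of solving
\eqref{eq:lp}, apply the planned input plus $K(x_k-x(\bar s_k))$. Then, from
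every initial state,
\[
 J_\infty\le(1+\gamma)^2J^*\big(\Z/(1+\gamma)^2\big)+\delta,\qquad
 \limsup_{k\to\infty}\PP\{s_k\notin\Z\}\le\epsilon.
\]
Each sampling instant requires
$\exp(O(\gamma^{-1}\ln^2\frac{2}{\bar r\epsilon\delta}))$ projections onto
$\Z$. If $A$ is Schur and $K=0$, the hard input constraints hold at all times.
\end{cor}

\begin{proof}
Proposition~\ref{prop:plan} does not use invariance. For $k\ge N$ the numbers
$a=\PE\,\ell(\bar s_k)$ and $\bar\xi=\PE|\xi_k|$ do not depend on $k$, and
\[
  a+\kappa\bar\xi\le J_\gamma(\Z/\sigma)+\delta\le2.
\]
The error $e_k=x_k-x(\bar s_k)$ obeys $e_{k+1}=A_{cl}e_k+\xi_k$, with
$|\xi_k|\le3$. Hence $\Delta_k=s_k-\bar s_k=D_0e_k$ satisfies
$|\Delta_k|\le3\Gamma+o(1)$ uniformly, and
$\limsup_k\PE|\Delta_k|\le\Gamma\bar\xi$. From
$\ell(s_k)\le\ell(\bar s_k)+2|\Delta_k|+|\Delta_k|^2$ and $\bar r\le1/\Gamma$
we obtain $J_\infty\le a+5\Gamma^2\bar\xi\le a+\kappa\bar\xi$.

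The triple $\Delta_k$ is consistent, so $s_k\in\Z$ whenever
$|\Delta_k|\le\bar r\Gamma$. By Markov's inequality, the asymptotic violation
probability is at most $\bar\xi/\bar r\le2/(\kappa\bar r)\le\epsilon$. The
effort follows from \eqref{eq:par}. For $K=0$ the applied input is that of
$\bar s_k\in\Z$.
\end{proof}

\section{Examples}\label{sec:ex}
The low order in Proposition~\ref{prop:order} rests on two concessions. The
truncated policy is only approximately feasible, and the benchmark is
tightened. We show that neither can be dropped. The bounds concern the order of
a policy, not the running time of arbitrary algorithms.

Both examples use the shift register
\[
  [x_{k+1}]_1=\varsigma_k,\qquad [x_{k+1}]_i=[x_k]_{i-1},\quad i=2,\dots,n,
\]
driven by independent uniform signs $\varsigma_k$. For $k\ge n$ the state
consists of the last $n$ signs. The data are given before normalization. The
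mixed constraints below can be written as state constraints by appending states.

\subsection{Feasibility for All Disturbances}
Let $n=m$ be a power of two, and let $O$ be an orthogonal Hadamard matrix, with
entries $\pm1/\sqrt n$. The constraints are
\begin{equation}
  \|x\|_\infty\le3,\qquad \|Ox-u\|_\infty\le3n^{1/4},\qquad \|u\|_1\le n^{3/4}.
  \label{eq:ex1}
\end{equation}

\begin{prop}
For \eqref{eq:ex1}, Theorem~\ref{thm:main} applies with $\gamma=1$, a finite
benchmark and order $O(\ln(2n/\delta))$. In contrast, if at some time $k\ge n$
an input of order $d\ge1$ satisfies \eqref{eq:ex1} for all disturbances, then
$d\ge n^{1/4}/5$.
\end{prop}

\begin{proof}
For $\|x\|_\infty\le3$, obtain $u$ by soft thresholding each entry of $Ox$ at
the level $a=3n^{1/4}$. Since $\max\{|y|-a,0\}\le y^2/(4a)$, we get
$\|u\|_1\le9n/(4a)\le n^{3/4}$. So every such $x$ has an admissible input.
Adding the bounds $|[x]_i|\le2+i/n$ gives a first step constraint with margin
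$1/n$, even for doubled disturbances. The set $\Z$ has radius $O(n)$, and the
first claim follows from \eqref{eq:par}.

For the second claim, fix all disturbances except the last $n$. The input is
then a multilinear polynomial $u(x)$ of degree at most $d$ on $\{\pm1\}^n$. By
multilinearity and convexity, \eqref{eq:ex1} holds on all of $[-1,1]^n$. Let
$Ux$ be the linear part of $u(x)$, and let $V=O-U$.

Bernstein's inequality states that $\|p'(0)\|\le d\max_{|t|\le1}\|p(t)\|$ for a
polynomial $p$ of degree at most $d$. By duality it holds in every norm.
Applied along $t\mapsto tx$, it yields
\[
 \|Vx\|_\infty\le3dn^{1/4},\qquad \|Ux\|_1\le dn^{3/4}
 \qquad\text{for all }x\in\{\pm1\}^n.
\]
By the first bound, each row of $V$ has $1$-norm at most $3dn^{1/4}$. Hence
$\operatorname{tr}(O^\top V)\le3dn^{3/4}$. The rows of $O$ have unit length, so
Khintchine's inequality for the rows $[U]_j$ gives
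\[
 \operatorname{tr}(O^\top U)\le\sum_j|[U]_j|\le\sqrt3\,\PE\|Ux\|_1
 \le\sqrt3\,dn^{3/4}.
\]
Adding the two estimates, $n=\operatorname{tr}(O^\top O)\le5dn^{3/4}$.
\end{proof}

Thus, separating feasibility from planning, as advocated in \cite{LADT}, can
reduce the required order from polynomial to logarithmic.

\subsection{Vanishing Tightening}
Let $\gamma\le1/2$, $n=\lfloor1/(2\gamma)\rfloor$ and $m=1$. With
$\parity(v)=\prod_i[v]_i$, impose $\|x\|_\infty\le3$, $|u|\le1$ and
\begin{equation}
 \parity(v)\,u\ge\frac34-\sum_{i=1}^n\Big(1-\frac{[v]_i[x]_i}{\sigma}\Big)
 \qquad\text{for all }v\in\{\pm1\}^n. \label{eq:ex2}
\end{equation}

\begin{prop}
This problem has a first step constraint $\Sf$ with margin $1/(4n^2)$ and
$J_\gamma(\Sf)<\infty$. For every input of order less than
$\lfloor1/(2\gamma)\rfloor$ at a time $k\ge n$, the largest violation in
\eqref{eq:ex2} has expectation at least $1/4$.
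\end{prop}

\begin{proof}
At $x=\sigma v'$ with $v'\in\{\pm1\}^n$, the input $u=\parity(v')$ satisfies
\eqref{eq:ex2} with slack at least $1/4$. Indeed, the sum is $0$ for $v=v'$ and
at least $2$ otherwise. By convexity, this slack can be attained at every
$x\in[-\sigma,\sigma]^n$. Every $x$ with $|[x]_i|\le\sigma+i/(4n^2)$ is within
$1$-norm distance $1/4$ of that cube, so it has an admissible input. Adding
these bounds defines $\Sf$, which is invariant with the stated margin even
under \eqref{eq:inflated}.

Under the true disturbance, the inequality with $v=x_k$ requires
$\parity(x_k)u_k\ge3/4-n\gamma/\sigma\ge1/4$. If $u_k$ has order less than $n$,
then each of its terms omits one of the last $n$ signs. Hence
$\PE\{\parity(x_k)u_k\}=0$, and the claim follows.
\end{proof}

\section{Conclusions and Further Work}\label{sec:concl}
For linear systems with bounded, zero mean, i.i.d.\ disturbances and compact
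convex constraints, a first step constraint with a positive margin does more
than secure recursive feasibility. It allows one to compete, at
quasi-polynomial effort, with every causal policy of a problem that is
tightened by any fixed factor. The tightening pays for resampling, resampling
suppresses interactions of high order, and the first step constraint absorbs
the remaining error.

We have not shown that quasi-polynomial effort is necessary. Whether polynomial
effort suffices for fixed $\gamma$ is the main open question. The proof also
uses independence over time and convexity of the constraints, so it covers
neither Markov disturbances nor benchmarks with unconditional chance
constraints. On the practical side, plans of order two or three, combined with
\eqref{eq:lp}, are recursively feasible by Proposition~\ref{prop:feas}, and
their performance deserves a numerical study.

\begin{thebibliography}{99}
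\bibitem{LADT} M.~Lorenzen, F.~Allg\"ower, F.~Dabbene, and R.~Tempo, ``An
improved constraint-tightening approach for stochastic MPC,''
arXiv:1409.8183, 2014.
\bibitem{LDTA} M.~Lorenzen, F.~Dabbene, R.~Tempo, and F.~Allg\"ower,
``Constraint-tightening and stability in stochastic model predictive control,''
\emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{Korda} M.~Korda, R.~Gondhalekar, J.~Cigler, and F.~Oldewurtel,
``Strongly feasible stochastic model predictive control,'' in \emph{Proc.
CDC-ECC}, 2011.
\bibitem{Kouvaritakis} B.~Kouvaritakis, M.~Cannon, S.~V. Rakovi\'c, and
Q.~Cheng, ``Explicit use of probabilistic distributions in linear predictive
control,'' \emph{Automatica}, vol.~46, 2010.
\bibitem{Hewing} L.~Hewing, K.~P. Wabersich, and M.~N. Zeilinger, ``Recursively
feasible stochastic model predictive control using indirect feedback,''
\emph{Automatica}, vol.~119, 2020.
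\bibitem{Bartos} M.~Bartos, A.~Didier, J.~Sieber, J.~K\"ohler, and M.~N.
Zeilinger, ``Stochastic MPC with online-optimized policies and closed-loop
guarantees,'' arXiv:2502.06469, 2025.
\bibitem{Schiessl} J.~Schie{\ss}l, R.~Ou, M.~H. Baumann, T.~Faulwasser, and
L.~Gr\"une, ``Closed-loop analysis of linear stochastic MPC with risk-averse
constraints,'' arXiv:2604.11183, 2026.
\bibitem{Goulart} P.~J. Goulart, E.~C. Kerrigan, and J.~M. Maciejowski,
``Optimization over state feedback policies for robust control with
constraints,'' \emph{Automatica}, vol.~42, 2006.
\bibitem{BertsimasGoyal} D.~Bertsimas and V.~Goyal, ``On the power and
limitations of affine policies in two-stage adaptive optimization,''
\emph{Math. Program.}, vol.~134, 2012.
\bibitem{BIP} D.~Bertsimas, D.~A. Iancu, and P.~A. Parrilo, ``A hierarchy of
near-optimal policies for multistage adaptive optimization,'' \emph{IEEE Trans.
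Autom. Control}, vol.~56, 2011.
\bibitem{SkafBoyd} J.~Skaf and S.~Boyd, ``Nonlinear Q-design for convex
stochastic control,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.
\bibitem{ShapiroNemirovski} A.~Shapiro and A.~Nemirovski, ``On complexity of
stochastic programming problems,'' in \emph{Continuous Optimization}. Springer,
2005.
\bibitem{Shin} S.~Shin, S.~Na, and M.~Anitescu, ``Near-optimal performance of
stochastic model predictive control,'' arXiv:2210.08599, 2022.
\bibitem{Lan} G.~Lan, ``Complexity of stochastic dual dynamic programming,''
arXiv:1912.07702, 2019.
\bibitem{ZhangJaillet} J.~Zhang and P.~Jaillet, ``Efficient online mirror
descent stochastic approximation for multi-stage stochastic programming,''
arXiv:2506.15392, 2025.
\bibitem{ODonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.
\bibitem{BOW} E.~Blais, R.~O'Donnell, and K.~Wimmer, ``Polynomial regression
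under arbitrary product distributions,'' \emph{Mach. Learn.}, vol.~80, 2010.
\bibitem{CKKMS} G.~Chandrasekaran, A.~Klivans, V.~Kontonis, R.~Meka, and
K.~Stavropoulos, ``Smoothed analysis for learning concepts with low intrinsic
dimension,'' in \emph{Proc. COLT}, 2024.
\bibitem{Bousquet} O.~Bousquet and A.~Elisseeff, ``Stability and
generalization,'' \emph{J. Mach. Learn. Res.}, vol.~2, 2002.
\bibitem{Nguyen} H.-N. Nguyen, P.-O. Gutman, S.~Olaru, and M.~Hovd, ``Implicit
improved vertex control for uncertain, time-varying linear discrete-time
systems with state and control constraints,'' \emph{Automatica}, vol.~49, 2013.
\bibitem{Rungger} M.~Rungger and P.~Tabuada, ``Computing robust controlled
invariant sets of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62,
2017.
\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust
stochastic approximation approach to stochastic programming,'' \emph{SIAM J.
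Optim.}, vol.~19, 2009.
\end{thebibliography}
\end{document}
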